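\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{hypo}[theo]{Hypothesis}
\newtheorem{meth}[theo]{Method}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof of Convergence for the\\ Averaged Feedback Learning Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Averaged Feedback Learning Scheme} (AFLS) selects a feedback law by
minimizing a penalized finite horizon cost, averaged over initial conditions.
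Kunisch and V\'asquez-Varas showed that, for suitable penalty coefficients and
along a subsequence of ansatz spaces, the resulting costs converge in $L^1$ to
the infinite horizon value function. They assume that a stable, asymptotically
optimal sequence of smooth feedback laws exists and that the ansatz is
asymptotically dense in $C^1_{loc}$. We give a short, self-contained proof of
this theorem from Gronwall's inequality and one weak limit in $L^2(0,\infty)$.
On the boundary of the admissible parameter set, where the cost was left
undefined, we use its lower semicontinuous extension. We also treat the
companion theorem on uniform convergence of two data driven methods for $C^2$
value functions. For regression over the domain we prove it under the original
hypotheses. For regression along trajectories we show by an example that these
hypotheses do not suffice, and we prove it when the ansatz is in addition
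controlled in $W^{2,\infty}_{loc}$.
\end{abstract}

\noindent\textbf{Key words.} optimal feedback control, infinite horizon,
learning approach, non-smooth value function.

\smallskip
\noindent\textbf{AMS subject classifications.} 49J15, 49J45, 49N35, 68Q32, 93B52.

\section{Introduction}

Learning a feedback law from a parameterized family is a way to avoid solving
the Hamilton--Jacobi--Bellman equation on a grid. One approach minimizes the
closed-loop cost averaged over initial conditions. For smooth value functions it
has been analyzed with neural networks \cite{KW1}, with polynomials \cite{KVW},
and for finite horizon problems \cite{KVfin,KW2}. Related error estimates in
stochastic control are given in \cite{BCSW}. A second approach fits the feedback
to data from open-loop solutions, see for instance \cite{AKK}.

Kunisch and V\'asquez-Varas \cite{KV} named the first approach AFLS and proved
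its convergence without smoothness of the value function
\cite[Theorem 4.1]{KV}. Besides density of the ansatz, they require a stable and
asymptotically optimal sequence of smooth feedback laws. Conditions for the
existence of such a sequence are given in \cite{KVjde}. Theirs is the only proof
of this theorem known to us. Its closest precursor is \cite[Theorem 2]{KVW},
which concerns $C^{1,1}$ value functions and finitely many initial conditions.

The purpose of this note is to give a simpler proof. We keep the plan of
\cite{KV}, which is the usual one in variational convergence \cite{DM}: find a
good competitor, and show that no parameter can do asymptotically better than
the value function. Less is needed to carry it out.
\begin{itemize}
\item The lower bound \cite[Lemma 4.3]{KV} uses $H^1$ bounds for the states,
their compactness in spaces of continuous functions, and a diagonal extraction
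over the horizons. We use no compactness of states. One weak limit of controls
is taken, on the whole half-line, and Gronwall's inequality then forces the
states to converge.
\item The competitor in \cite{KV} comes from explicit perturbation bounds
\cite[Corollary 4.5, Lemma A.1]{KV}, the second of which is stated without
proof, and from a doubly indexed family of penalty coefficients. We only need a
qualitative continuity statement, proved in a few lines. The penalty coefficient
is chosen last, and the hypothesis imposed on it in \cite{KV} is not needed.
\item The single inequality \eqref{eq:main} gives both the convergence of the
costs and that of the penalty terms. It replaces the equivalence of three
notions of convergence in \cite[Corollary 4.4]{KV}.
\end{itemize}
Our lower bound also does not require the trajectories to keep a common distance
from the boundary of the domain. It therefore applies directly to the
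minimizers, for which no such distance is known.

The individual tools are classical. Applying Gronwall's inequality to an upper
limit is a familiar device from the theory of successive approximations. Passing
from a one-sided bound to $L^1$ convergence is Scheff\'e's argument \cite{Sch},
which also underlies \cite[Corollary 4.4]{KV}. Limits of finite horizon values
are studied in much greater generality in \cite{MS}. No result of these papers
is invoked in our proofs.

The second result of Kunisch and V\'asquez-Varas, \cite[Theorem 4.2]{KV},
asserts uniform convergence of two regression methods for $C^2$ value functions.
Our continuity lemma yields it for regression over the whole domain. For
regression along optimal trajectories the assertion is false in the stated
generality, and we prove it under an additional $W^{2,\infty}_{loc}$ embedding.
The proof for AFLS does not depend on this part.

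Section \ref{sec:problem} fixes the control problem, and Section
\ref{sec:methods} recalls the methods and the hypotheses. The theorems are
stated and proved in Section \ref{sec:conv}. The counterexample is given in
Section \ref{sec:example}.

\section{Control problem}\label{sec:problem}

Let $\beta>0$ and $B\in\R^{d\times m}$, and let $f:\R^d\to\R^d$ and
$\ell:\R^d\to[0,\infty)$ be Lipschitz continuous on bounded sets. For
$T\in(0,\infty]$, a \emph{process} on $[0,T]$ starting at $y_0$ is a pair
$(y,u)$ with $u\in L^2((0,T);\R^m)$, $y$ continuous, and
\begin{equation}\label{eq:state}
y(t)=y_0+\int_0^t f(y(s))\,ds+\int_0^t Bu(s)\,ds,\qquad t\in[0,T].
\end{equation}
For $T=\infty$ the interval is read as $[0,\infty)$. The cost of a process and
the value function are
\[
J_T(y,u)=\int_0^T\Big(\ell(y)+\frac\beta2|u|^2\Big)dt,\qquad
V(y_0)=\min J_\infty(y,u),
\]
where the minimum is over all processes on $[0,\infty)$ starting at $y_0$. We
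follow \cite{KV} in taking $V$ to be a minimum. For the result on AFLS an
infimum would do.

We use Gronwall's inequality in the following form: if $e\ge0$ is bounded and
measurable and $e(t)\le r+L\int_0^te(s)\,ds$ on $[0,T]$, then $e(t)\le re^{Lt}$
on $[0,T]$.

\section{Methods for the construction of feedback laws}\label{sec:methods}

The material of this section comes from \cite[Section 3]{KV}. Let
$\Omega\subset\R^d$ be open and bounded, and let $\omega\neq\emptyset$ be open
with $\overline\omega\subset\Omega$. Put
$\Omega_\delta=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\delta\}$ and
$\langle h\rangle=\frac1{|\omega|}\int_\omega h(y_0)\,dy_0$.

\begin{defi}\label{def:stable}
A \emph{feedback law} is a locally Lipschitz map $u:\Omega\to\R^m$. For
$v\in C^2(\Omega)$ we set $u_v=-\frac1\beta B^\top\nabla v$. The solution of
$y'=f(y)+Bu(y)$, $y(0)=y_0$, is denoted by $y(\cdot;y_0,u)$. We call $u$
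\emph{$T$-stable on} $A\subset\Omega$ if there is $\delta>0$ such that
$y(t;y_0,u)$ exists and lies in $\Omega_\delta$ for all $t\in[0,T]$ and
$y_0\in A$. In this case, for $y_0\in A$,
\begin{equation}\label{eq:cost}
\cV_T(y_0,u)=J_T(y,u\circ y),\qquad\text{where }y=y(\cdot;y_0,u).
\end{equation}
\end{defi}

In this situation let $L$ be a Lipschitz constant of $f+Bu$ on the compact set
$\overline{\Omega_\delta}$. Gronwall's inequality, forward and backward in time,
gives
\begin{equation}\label{eq:flow}
e^{-Lt}|y_0-z_0|\le|y(t;y_0,u)-y(t;z_0,u)|\le e^{Lt}|y_0-z_0|,
\qquad y_0,z_0\in A.
\end{equation}
In particular, for $T<\infty$ the function $\cV_T(\cdot,u)$ is bounded and
continuous on $A$.

\begin{defi}
A \emph{setting} $S=(\Theta,\cP,\alpha,v)$ consists of a finite dimensional
normed space $\Theta$, a continuous coercive penalty $\cP:\Theta\to[0,\infty)$,
a coefficient $\alpha>0$, and a map $v:\Theta\to C^2(\Omega)$ which is
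continuous for $C^1_{loc}(\Omega)$ convergence. For $0<T<\infty$ we put
\[
\cO_{T,\Theta}=\{\theta\in\Theta: u_{v(\theta)}\text{ is $T$-stable on }\omega\}.
\]
\end{defi}

\begin{meth}[AFLS]\label{m:afls}
Minimize $\langle\cV_T(\cdot,u_{v(\theta)})\rangle+\alpha\cP(\theta)$ over
$\theta\in\overline{\cO_{T,\Theta}}$.
\end{meth}

For $\theta\in\overline{\cO_{T,\Theta}}\setminus\cO_{T,\Theta}$ a trajectory may
reach $\partial\Omega$, and then \eqref{eq:cost} does not apply. No value is
specified for this case in \cite{KV}, where the cost is treated as continuous on
the closure. We use the lower semicontinuous extension, which always exists:
\begin{equation}\label{eq:ext}
\cV_T(y_0,u_{v(\theta)})=\sup_{j\in\N}\,
\inf\big\{\cV_T(y_0,u_{v(\vartheta)}):\vartheta\in\cO_{T,\Theta},\
\norm{\vartheta-\theta}<1/j\big\}.
\end{equation}
It is lower semicontinuous in $\theta$ by construction. It is Borel measurable
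in $y_0\in\omega$, since each infimum is upper semicontinuous in $y_0$.

\begin{rem}
This convention does not change the method. By Lemma \ref{lem:cont} below with
$A=\{y_0\}$, formula \eqref{eq:ext} agrees with \eqref{eq:cost} whenever the
latter is defined. If the cost has a continuous extension to
$\overline{\cO_{T,\Theta}}$, then \eqref{eq:ext} is that extension.
\end{rem}

In the two data driven methods \cite[Methods 3.7 and 3.8]{KV} we assume that
$V\in C^2(\Omega)$ and that $u_V$ is $\infty$-stable on $\omega$. We write
$y^*(t;y_0)=y(t;y_0,u_V)$.

\begin{meth}[regression along trajectories]\label{m:traj}
Minimize $E(u_{v(\theta)})+\alpha\cP(\theta)$ over $\theta\in\Theta$, where
\[
E(u)=\frac{\beta}{2|\omega|}\int_\omega\int_0^T
\big|(u-u_V)(y^*(t;y_0))\big|^2dt\,dy_0 .
\]
\end{meth}

\begin{meth}[regression over the domain]\label{m:dom}
Minimize the same expression with
$E(u)=\frac{\beta}{2|\Omega|}\norm{u-u_V}^2_{L^2(\Omega)}$.
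\end{meth}

From now on $(\Theta_n,\cP_n,v_n)$ is a sequence of spaces, penalties and maps
as in the definition of a setting. Two hypotheses are needed for AFLS.

\begin{hypo}\label{h:value}
$V\in L^1(\omega)$, and there are finite horizons $T_n\to\infty$ and functions
$V_n\in C^2(\Omega)$ such that $u_{V_n}$ is $T_n$-stable on $\omega$ and
\[
\limsup_{n\to\infty}\,\langle\cV_{T_n}(\cdot,u_{V_n})-V\rangle\le0 .
\]
\end{hypo}

\begin{hypo}\label{h:dense}
Every $g\in C^2(\Omega)$ is the limit in $C^1_{loc}(\Omega)$ of a sequence
$v_k(\theta_k)$ with $\theta_k\in\Theta_k$.
\end{hypo}

These are implied by Hypotheses 3.9 and 3.10 of \cite{KV}, which also ask, among
other things, for a margin $\delta$ independent of $n$ and for a condition on
the penalties. For the data driven methods we use Hypothesis 3.11 of \cite{KV}.

\begin{hypo}\label{h:smooth}
There is a Banach space $X$, compactly embedded in $C^1(\overline\Omega)$, with
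$V\in X\cap C^2(\Omega)$, and $u_V$ is $\infty$-stable on $\omega$. The maps
$v_n:\Theta_n\to X$ are continuous, and
$\norm{v_n(\theta)}_X\le C\cP_n(\theta)^\sigma$ with $C,\sigma>0$ independent of
$n$ and $\theta$. Every $g\in X$ is the limit in $X$ of a sequence
$v_n(\theta_n)$ with $\sup_n\cP_n(\theta_n)<\infty$.
\end{hypo}

\section{Convergence analysis}\label{sec:conv}

We state both results before turning to the proofs. The first contains
\cite[Theorem 4.1]{KV}.

\begin{theo}\label{th:afls}
Assume Hypotheses \ref{h:value} and \ref{h:dense}, and let the cost be extended
by \eqref{eq:ext}. There are coefficients $\alpha_n>0$ and indices
$k_1<k_2<\cdots$ such that Method \ref{m:afls} with horizon $T_n$ and setting
$S_n=(\Theta_{k_n},\cP_{k_n},\alpha_n,v_{k_n})$ has a solution for every $n$.
Every sequence $\theta_n^*$ of such solutions satisfies
\[
\cV_{T_n}(\cdot,u_{v_{k_n}(\theta_n^*)})\to V\ \text{ in }L^1(\omega)
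\qquad\text{and}\qquad\alpha_n\cP_{k_n}(\theta_n^*)\to0 .
\]
\end{theo}

The second is \cite[Theorem 4.2]{KV} in case (a), and a corrected version of it
in case (b).

\begin{theo}\label{th:reg}
Assume Hypothesis \ref{h:smooth}, and let $\theta_n$ be the sequence it provides
for $g=V$. Suppose that $0<\alpha_n\to0$ and
$\norm{u_{v_n(\theta_n)}-u_V}_{L^2(\Omega)}^2\le C\alpha_n$. Consider either
\begin{itemize}
\item[(a)] Method \ref{m:dom}, or
\item[(b)] Method \ref{m:traj}, assuming in addition that $X$ is continuously
embedded in $W^{2,\infty}_{loc}(\Omega)$.
\end{itemize}
Then there are horizons $T_n\to\infty$ such that every sequence $\theta_n^*$ of
solutions, with horizon $T_n$ and setting $(\Theta_n,\cP_n,\alpha_n,v_n)$,
satisfies $\theta_n^*\in\cO_{T_n,\Theta_n}$ and
\[
\cV_{T_n}(\cdot,u_{v_n(\theta_n^*)})\to V\ \text{ in }L^\infty(\omega).
\]
\end{theo}

We need two lemmas. The first says that on a fixed horizon the cost
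\eqref{eq:cost} depends continuously on the feedback law.

\begin{lemma}\label{lem:cont}
Let $T<\infty$, let $u$ be $T$-stable on $A$, and let $u_k$ be feedback laws
converging to $u$ locally uniformly in $\Omega$. Then $u_k$ is $T$-stable on $A$
for large $k$, and $\cV_T(\cdot,u_k)\to\cV_T(\cdot,u)$ uniformly on $A$.
\end{lemma}

\begin{proof}
Take $\delta$ as in Definition \ref{def:stable}. Let
$K=\overline{\Omega_{\delta/2}}$, let $L$ be a Lipschitz constant of $F=f+Bu$ on
$K$, and let $\eta_k=\max_K|B(u_k-u)|$, so that $\eta_k\to0$. The trajectories
$y$ of $u$ and $y_k$ of $u_k$ from $y_0\in A$ satisfy $y'=F(y)$ and
$y_k'=F(y_k)+B(u_k-u)(y_k)$. As long as $t\le T$ and $y_k$ has not left $K$,
Gronwall's inequality gives
\[
|y_k(t)-y(t)|\le\eta_kTe^{LT}.
\]
Once the right-hand side is less than $\delta/2$, this keeps $y_k$ in the open
subset $\Omega_{\delta/2}$ of $K$. Hence $y_k$ exists and stays there on all of
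$[0,T]$, and $y_k\to y$ uniformly in $(t,y_0)$. Since $\ell$ and $u$ are
uniformly continuous on $K$ and $u_k\to u$ uniformly on $K$, the integrands in
\eqref{eq:cost} converge uniformly as well.
\end{proof}

The second says that on a long horizon no process in $\Omega$ costs much less
than $V$.

\begin{lemma}\label{lem:low}
Let $y_0\in\Omega$ and $c<V(y_0)$. There is $\tau$ such that $J_T(y,u)>c$
whenever $T\ge\tau$ and $(y,u)$ is a process on $[0,T]$ which starts at $y_0$
and stays in $\Omega$.
\end{lemma}

\begin{proof}
Otherwise, as $\ell\ge0$, for each $j\in\N$ there is such a process $(y_j,u_j)$
on $[0,j]$ with $J_j(y_j,u_j)\le c$. Extended by zero, the $u_j$ are bounded in
$L^2((0,\infty);\R^m)$. Pass to a subsequence with $u_j\rightharpoonup u$. Then
$\int_0^tBu_j\,ds\to\int_0^tBu\,ds$ for every $t$. Put
\[
e(t)=\limsup_{i,j\to\infty}|y_i(t)-y_j(t)|\le\operatorname{diam}\Omega ,
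\]
and let $L$ be a Lipschitz constant of $f$ on $\Omega$. Subtracting the
equations \eqref{eq:state} for $y_i$ and $y_j$, and applying bounded convergence
to $\sup_{i,j\ge N}|y_i-y_j|$, we get $e(t)\le L\int_0^te(s)\,ds$. By Gronwall's
inequality $e=0$. Thus $y_j$ converges pointwise to some $y$, and bounded
convergence in \eqref{eq:state} shows that $(y,u)$ is a process on $[0,\infty)$
starting at $y_0$. Fatou's lemma and the weak lower semicontinuity of the norm
give
\[
V(y_0)\le J_\infty(y,u)\le\liminf_{j\to\infty}J_j(y_j,u_j)\le c,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:afls}]
For $n=1,2,\dots$, Hypothesis \ref{h:dense} with $g=V_n$ and Lemma
\ref{lem:cont} provide an index $k_n>k_{n-1}$ (with $k_0=0$) and a parameter
$\theta_n\in\cO_n:=\cO_{T_n,\Theta_{k_n}}$ such that
\[
\cV_{T_n}(\cdot,u_{v_{k_n}(\theta_n)})\le\cV_{T_n}(\cdot,u_{V_n})+\frac1n
\quad\text{on }\omega .
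\]
Now choose $\alpha_n>0$ with $\alpha_n\cP_{k_n}(\theta_n)\le1/n$, and let $G_n$
be the objective of Method \ref{m:afls} for $T_n$ and $S_n$. It is lower
semicontinuous by \eqref{eq:ext} and Fatou's lemma, coercive, and finite at
$\theta_n$. Since $\Theta_{k_n}$ is finite dimensional, $G_n$ attains its
minimum on $\overline{\cO_n}$.

Let $\theta_n^*$ be any minimizer and
$W_n=\cV_{T_n}(\cdot,u_{v_{k_n}(\theta_n^*)})$. From $|r|=r+2(-r)^+$ and
$G_n(\theta_n^*)\le G_n(\theta_n)$ we obtain
\begin{equation}\label{eq:main}
\begin{aligned}
\langle|W_n-V|\rangle+\alpha_n\cP_{k_n}(\theta_n^*)
&=G_n(\theta_n^*)-\langle V\rangle+2\langle(V-W_n)^+\rangle\\
&\le\langle\cV_{T_n}(\cdot,u_{V_n})-V\rangle+\frac2n+2\langle(V-W_n)^+\rangle .
\end{aligned}
\end{equation}
The first term in the last line has upper limit at most $0$ by Hypothesis
\ref{h:value}. For the last term, fix $y_0\in\omega$ and $c<V(y_0)$. By Lemma
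\ref{lem:low}, for large $n$ every parameter in $\cO_n$ has cost greater than
$c$ at $y_0$, so $W_n(y_0)\ge c$ by \eqref{eq:ext}. Hence $(V-W_n)^+\to0$
wherever $V$ is finite. Since $(V-W_n)^+\le V\in L^1(\omega)$, the last term
tends to $0$ by dominated convergence. Both terms on the left of \eqref{eq:main}
are nonnegative, so both tend to $0$.
\end{proof}

This completes the analysis of AFLS. The rest of the paper concerns the data
driven methods. The comparison and compactness argument in Step 1 below is that
of \cite{KV}. We apply it on a fixed horizon and let the horizon grow only
afterwards, because the solutions of Method \ref{m:traj} themselves depend on
the horizon.

\begin{proof}[Proof of Theorem \ref{th:reg}]
\emph{Step 1: fixed horizon $T$.} In both cases
$E(u)\le c_T\norm{u-u_V}^2_{L^2(\Omega)}$, with $c_T$ nondecreasing in $T$. In
case (b) this holds because, by \eqref{eq:flow}, the map $y^*(t;\cdot)$ has an
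$e^{Lt}$-Lipschitz inverse, so that
$\int_\omega h(y^*(t;y_0))\,dy_0\le e^{dLt}\int_\Omega h$ for Borel $h\ge0$. Let
$\theta_n^*$ be solutions for the horizon $T$ and put $u_n=u_{v_n(\theta_n^*)}$.
Comparison with $\theta_n$ gives
\begin{equation}\label{eq:reg}
E(u_n)+\alpha_n\cP_n(\theta_n^*)\le
\Big(Cc_T+\sup_k\cP_k(\theta_k)\Big)\alpha_n .
\end{equation}
Thus $E(u_n)\to0$ and $v_n(\theta_n^*)$ is bounded in $X$. Every subsequence
therefore has a further subsequence along which $u_n$ converges uniformly on
$\Omega$ to a continuous $\bar u$ with $E(\bar u)=0$.

In case (a), $\bar u=u_V$. In case (b), $\bar u$ is locally Lipschitz by the
additional embedding, and it equals $u_V$ at every point $y^*(t;y_0)$ with
$t\le T$ and $y_0\in\omega$. By uniqueness for the closed-loop equation,
$\bar u$ and $u_V$ have the same trajectories from $\omega$ on $[0,T]$, and the
same costs. In both cases Lemma \ref{lem:cont} applies with $u=\bar u$.

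Since the solutions and the subsequence were arbitrary, there is $N_T$ such that
for $n\ge N_T$ every solution for the horizon $T$ satisfies
\[
\theta_n^*\in\cO_{T,\Theta_n},\qquad
\sup_\omega|\cV_T(\cdot,u_n)-\cV_T(\cdot,u_V)|\le1/T .
\]

\emph{Step 2: choice of horizons.} We may take $N_1<N_2<\cdots$. Put $T_n=j$ for
$N_j\le n<N_{j+1}$. For $n<N_1$, estimate \eqref{eq:reg} bounds the feedback
laws of all solutions with horizon at most $1$, uniformly on $\Omega$. As
$\operatorname{dist}(\omega,\partial\Omega)>0$, a sufficiently small $T_n$ gives
$\theta_n^*\in\cO_{T_n,\Theta_n}$ for these $n$ too.

\emph{Step 3: $\cV_T(\cdot,u_V)\to V$ uniformly on $\omega$ as $T\to\infty$.} By
continuous dependence on the initial state, $u_V$ is $\infty$-stable on
$\overline\omega$. We recall the classical reason why it is optimal there. Let
\[
H(x,a)=\nabla V(x)\cdot(f(x)+Ba)+\ell(x)+\frac\beta2|a|^2 .
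\]
Every process satisfies $V(y(0))\le J_t(y,u)+V(y(t))$, with equality if it is
optimal. Differentiating at $t=0$ for constant controls gives $H\ge0$ on
$\Omega\times\R^m$. Along an optimal process from $\overline\omega$, the
equality gives $H(y(t),u(t))=0$ for almost every $t$ until $y$ leaves $\Omega$.
So $u(t)$ is the unique minimizer $u_V(y(t))$ of $H(y(t),\cdot)$, and $y$ is the
trajectory of $u_V$, which never leaves $\Omega$.

Hence the continuous functions $\cV_T(\cdot,u_V)$ increase to the continuous
function $V$ on the compact set $\overline\omega$. The convergence is uniform by
Dini's theorem. Together with Steps 1 and 2 this proves the claim.
\end{proof}

\begin{rem}
The additional embedding in (b) holds for the polynomial ansatz with
$X=H^k_{mix}$, $k\ge3$, described in \cite[Remark 3.2]{KV}. It is needed because
Method \ref{m:traj} sees the feedback law only on the optimal trajectories from
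$\omega$. Without it the limit $\bar u$ may be merely continuous, and
trajectories starting near $\partial\omega$ can branch off.
\end{rem}

\section{A counterexample for regression along trajectories}\label{sec:example}

The following example is built on the classical non-uniqueness for
$s'=\sqrt{s^+}$.

\begin{prop}
There are a control problem and settings satisfying all assumptions of Theorem
\ref{th:reg}(b), except for the embedding into $W^{2,\infty}_{loc}(\Omega)$,
with the following property. For every sequence $T_n>0$, Method \ref{m:traj} has
unique solutions $\theta_n^*$, they belong to $\cO_{T_n,\Theta_n}$, and
$\cV_{T_n}(\cdot,u_{v_n(\theta_n^*)})$ does not converge to $V$ in
$L^\infty(\omega)$.
\end{prop}

\begin{proof}
Write the state as $y=(s,z)\in\R^2$ and consider
\[
s'=u,\quad z'=-z,\quad\ell(s,z)=z^2,\quad\beta=1,\quad
\omega=(-1,0)\times(0,1),\quad\Omega=(-3,3)^2 .
\]
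Then $V(s,z)=z^2/2$, $u_V=0$ and $y^*(t;(a,b))=(a,be^{-t})$. Let $X$ be the
closure of the polynomials in $C^{1,1/2}(\overline\Omega)$, normed so that
$|\partial_sg|\le\norm g_X$ on $\Omega$. This space is compactly embedded in
$C^1(\overline\Omega)$ and contains the restrictions of all smooth functions on
$\R^2$.

The standard smoothing $q_n(s)=\frac12\big(s+\sqrt{s^2+4n^{-4}}\big)$ of $s^+$
is $1$-Lipschitz and satisfies $s^+<q_n(s)\le s^++n^{-2}$. Hence
$p_n=\sqrt{q_n}$ is smooth, positive and $\frac12$-H\"older with constant $1$,
and
\[
p_n(s)\le\frac1n\ \text{ for }s\le0,\qquad
\sqrt s\le p_n(s)\le2\ \text{ for }0\le s\le3 .
\]
The functions $g_n(s,z)=-z\int_0^sp_n(r)\,dr$ are therefore bounded in $X$, and
$u_{g_n}(s,z)=zp_n(s)$. Let $\Theta_n\subset X$ be spanned by $g_n$ and the
polynomials of degree at most $n+1$, and put
\[
v_n(\theta)=g_n+\theta,\qquad\cP_n(\theta)=1+\norm\theta_X,\qquad\alpha_n=2/n .
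\]
Hypothesis \ref{h:smooth} holds with $\sigma=1$: for $g\in X$ take
$\theta_n=\pi_n-g_n$, where $\pi_n\to g$ are polynomials of degree at most
$n+1$. For $g=V$ we take $\pi_n=V$, so that $u_{v_n(\theta_n)}=u_V$ and the
error condition of Theorem \ref{th:reg} holds.

For $y_0\in\omega$ we have $|u_{g_n}(y^*(t;y_0))|\le e^{-t}/n$. Expanding the
square in $E$ gives, for every $T$,
\[
E(u_{v_n(\theta)})\ge E(u_{g_n})-\frac1n\norm\theta_X .
\]
Since $\alpha_n>1/n$, the unique solution of Method \ref{m:traj} is
$\theta_n^*=0$, whatever the horizon.

The resulting closed loop from $(a,b)\in\overline\omega$ is $z=be^{-t}$,
$s'=be^{-t}p_n(s)$. It stays in $[-1,2]\times[0,1]$, so
$0\in\cO_{T_n,\Theta_n}$. The error
\[
D_n(a,b)=\cV_{T_n}((a,b),u_{g_n})-V(a,b)
=\frac12\int_0^{T_n}|s'|^2dt-\frac{b^2}2e^{-2T_n}
\]
is continuous on $\overline\omega$. Suppose that $D_n\to0$ in
$L^\infty(\omega)$. Then $D_n\to0$ at every point of $\overline\omega$.

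The trajectory from $(-1,1)$ satisfies $s<0$ and $0<s'\le e^{-t}/n$ for all $t$.
Hence $D_n(-1,1)\le\frac1{4n^2}-\frac12e^{-2T_n}$, which forces $T_n\to\infty$.

The trajectory from $(0,1)$ satisfies $s>0$ and $(2\sqrt s)'\ge e^{-t}$ for
$t>0$. Hence $s'\ge e^{-t}\sqrt s\ge\frac12e^{-t}(1-e^{-t})$, and
\[
\liminf_{n\to\infty}D_n(0,1)\ge
\frac18\int_0^\infty e^{-2t}(1-e^{-t})^2dt=\frac1{96},
\]
a contradiction.
\end{proof}

\section{Conclusions}

Under the hypotheses of \cite{KV}, the convergence of AFLS follows from two
facts about the control system which do not involve the learning problem. On a
fixed horizon the cost is continuous in the feedback law, and on long horizons
no process confined to $\Omega$ costs much less than the value function.
Inequality \eqref{eq:main} combines them. For $C^2$ value functions, the first
fact also gives the uniform convergence of regression over the domain under the
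hypotheses of \cite{KV}. Regression along trajectories needs more, and an
embedding of $X$ into $W^{2,\infty}_{loc}(\Omega)$ is sufficient.

\end{document}
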